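# Finite-Sample Laplacian Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian representation encodes the states of a reinforcement learning problem through the smallest eigenvectors of a graph Laplacian. The augmented Lagrangian Laplacian objective (ALLO) learns these eigenvectors, and their eigenvalues, from sampled transitions. Its guarantee, however, is local, assumes exact gradients, and excludes repeated eigenvalues. We prove that stochastic gradient ascent-descent on ALLO learns the sorted eigensystem from a random orthonormal start with polynomially many samples. This holds for every fixed barrier coefficient $b>2$ and every spectrum, with no projections and with step sizes that use no spectral information. After $N$ samples, the squared residual of the last iterate is $\tilde O(1/N)$, with no dependence on an eigengap. With $n$ states and smallest nonzero gap $\gamma$, the same run has squared eigenvector error $\tilde O(n/(\gamma^2N))$ after a polynomial burn-in. For a fixed number of eigenvectors, we show that no estimator improves on this by more than a logarithmic factor.

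## 1 Introduction

A reinforcement learning agent knows its environment only through the transitions it experiences. In a large environment it must summarize this experience in a representation of the states. The *Laplacian representation* (Mahadevan & Maggioni, 2007) uses the $d$ smallest eigenvectors of the Laplacian of the transition graph. It supports value approximation, reward shaping (Wu et al., 2019) and planning (Shehmar et al., 2026).

Wu et al. (2019) made this representation learnable from samples through a penalized graph drawing objective, which determines the eigenvectors only up to rotation. Wang et al. (2021) added weights to fix the rotation. Gomez et al. (2024) replaced the weights by stop-gradients and dual variables, obtaining ALLO. Their main theorem states that, for simple eigenvalues and barrier coefficient $b>2$, the sorted eigensystem is the only stable equilibrium of ALLO.

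That theorem comes from linearizing the exact dynamics. It does not say whether a run **reaches** the equilibrium, whether it survives **sampling noise**, or **how many samples** it needs. It also excludes **repeated eigenvalues**, which occur in symmetric environments.

To our knowledge, the literature leaves these questions open. Ahmed et al. (2025) prove ergodic convergence of projected gradient descent on a variant without dual variables. Giorgi et al. (2026) bound value errors assuming that accurate eigenvectors have been learned. Among methods with sampled constraints, Liu et al. (2026) require convexity, Vary et al. (2024) reach critical points assuming that the iterates stay nearly feasible, and Chen et al. (2018) treat one generalized eigenvector by a diffusion approximation. Gao et al. (2021) prove global convergence of a different triangular iteration with exact gradients. Sharp sample bounds are known for Oja's algorithm (Allen-Zhu & Li, 2017; Huang et al., 2021; Gu et al., 2026; Pham et al., 2026). That algorithm orthonormalizes exactly at each step, whereas ALLO must learn orthonormality from samples.

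In this work, we replace local stability by a global finite-sample guarantee under the same condition $b>2$. Take an environment with $n$ states, and fix $d$ and the failure probability. One run of ALLO on $N$ transitions then achieves

$$
\text{squared residual}=\tilde O\Big(\frac{n^2}{N}\Big)\ \text{ for every spectrum},\qquad
\text{squared eigenvector error}=\tilde O\Big(\frac{n}{\gamma^2N}\Big)\ \text{ once } N\ge\tilde\Omega\Big(\frac{n^2}{\gamma^2}\Big).
$$

Both bounds include the error in the eigenvalues, and the second is minimax optimal up to a logarithm. All $d$ components are trained simultaneously, and the dependence on $d$ is polynomial. We require a nearly orthonormal start, and a dual step size larger than the primal one by a factor of order $d$. The key step is an energy identity which shows that $b>2$ makes the entire constraint set attracting, far from any equilibrium.

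## 2 Background

We first describe the sampling model, and then recall ALLO. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

**Reinforcement Learning.** A fixed policy $\pi$ induces a Markov chain $P_\pi$ on a state space $\mathcal S$, with stationary distribution $\rho$. The agent receives independent transitions $(s,s')$ with $s\sim\rho$ and $s'\sim P_\pi(s,\cdot)$.

**Laplacian Representation.** Let $\varphi:\mathcal S\to\mathbb R^n$ be features with $\mathbb E_\rho[\varphi\varphi^\top]=I$ and $\|\varphi(s)\|^2\le m$, for an integer $m$. On their span, the Laplacian of Wu et al. (2019) is

$$
L=\tfrac12\,\mathbb E\big[(\varphi(s)-\varphi(s'))(\varphi(s)-\varphi(s'))^\top\big],\qquad 0\preceq L\preceq 2I. \tag{1}
$$

The state space may be infinite. In the *tabular case*, $|\mathcal S|=n$, $P_\pi$ is doubly stochastic, $\rho$ is uniform and $\varphi(s)=\sqrt n\,\mathbf 1_s$. Then $m=n$ and $L=I-\frac12(P_\pi+P_\pi^\top)$. Sections 3 and 4 apply to any symmetric matrix with $0\preceq L\preceq2I$.

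Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$. Fix $d\le n$, put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $\Pi_i$ project onto the eigenspace of $\lambda_i$. The smallest relevant *nonzero* gap is

$$
\gamma=\min\{\lambda_j-\lambda_i:\ i\le d,\ \lambda_j>\lambda_i\},
$$

with $\gamma=2$ if the set is empty. Thus $\gamma>0$ even when eigenvalues repeat.

**The Augmented Lagrangian Laplacian Objective.** With $[\![\cdot]\!]$ denoting a stop-gradient, ALLO is

$$
\max_\beta\min_u\ \sum_{i=1}^d\langle u_i,Lu_i\rangle+\sum_{k\le j}\beta_{jk}\big(\langle u_j,[\![u_k]\!]\rangle-\delta_{jk}\big)+b\sum_{k\le j}\big(\langle u_j,[\![u_k]\!]\rangle-\delta_{jk}\big)^2 .
$$

Write $U=[u_1,\dots,u_d]$, let $B$ be the upper triangular matrix with $B_{kj}=\beta_{jk}$, and put $z=(U,B)$. Let $c=\operatorname{up}(U^\top U-I)$, where $\operatorname{up}$ keeps the upper triangle including the diagonal. If $\kappa$ is the ratio of the dual to the primal step size, the ascent-descent direction of Gomez et al. (2024) is

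$$
f(z)=\big(-2LU-U(B+2bc),\ \kappa c\big).
$$

We use the norm $|z|^2=\|U\|^2+\|B\|^2/\kappa$ and two measures of accuracy:

$$
\operatorname{res}(z)=\|LU-U\Lambda\|^2+\|U^\top U-I\|^2+\frac{\|B+2\Lambda\|^2}{\kappa},\qquad
\operatorname{err}(z)=\operatorname{res}(z)+\sum_{i=1}^d\|(I-\Pi_i)u_i\|^2 .
$$

Since $\Lambda$ lists the true smallest eigenvalues in order, both measures vanish exactly at the *sorted eigensystems*.

## 3 Stochastic Augmented Lagrangian Dynamics

This section defines the iteration and the potentials used to analyze it.

**Noisy Ascent-Descent.** We study

$$
z_{t+1}=z_t+\eta_t\big(f(z_t)+\xi_t\big). \tag{2}
$$

Whenever $\|U_t^\top U_t-I\|\le1$ and $\|B_t\|^2\le\kappa$, we assume that, conditionally on the past,

$$
\mathbb E\,\xi_t=0,\qquad \mathbb E|\xi_t|^2\le\sigma^2 . \tag{3}
$$

By enlarging $\sigma$, we may take $\sigma^2\ge\kappa$. We will prove that the iterates stay in this region with high probability. Section 5 verifies (3) for sampled transitions.

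**Separating the Frame from the Constraints.** Write $U=QR$, where $Q=[q_1,\dots,q_d]$ has orthonormal columns and $R$ is upper triangular with positive diagonal. For symmetric $S$, let $\mathcal T(S)$ be the upper triangular matrix with $\mathcal T(S)+\mathcal T(S)^\top=S$. Note that $\|\mathcal T(S)\|\le\|S\|$. Define

$$
A=Q^\top LQ,\qquad B_Q=-4\mathcal T(A),\qquad \Delta=\|LQ-Q\Lambda\| ,
$$

so that $\|B_Q\|\le8\sqrt d$ and $\Delta^2\le4d$.

A dot denotes the derivative along $f$. Differentiating $U=QR$ gives

$$
Q^\top\dot Q+\dot RR^{-1}=(-2A-B_Q)+\big(B_Q-R(B+2bc)R^{-1}\big).
$$

Each side is a skew-symmetric matrix plus an upper triangular one. Such a decomposition is unique, so

$$
\dot R=B_QR-R(B+2bc),\qquad \dot Q=-2LQ-QB_Q . \tag{4}
$$

The second equation is the flow of Oja & Karhunen (1985). Finite steps and noise destroy this decoupling, so we need potentials for both factors.

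**Potentials for the Frame.** For $k\le d$ and $\varepsilon\ge0$, let $E_k$ and $W_{k,\varepsilon}$ be the spectral projectors of $L$ for $[0,\lambda_k]$ and $(\lambda_k+\varepsilon,\infty)$. With $U_{[k]}$ the first $k$ columns of $U$, set

$$
\Psi_{k,\varepsilon}=\operatorname{tr}\big[(U_{[k]}^\top E_kU_{[k]})^{-1}\,U_{[k]}^\top W_{k,\varepsilon}U_{[k]}\big],\qquad \Psi_\varepsilon=\sum_{k=1}^d\Psi_{k,\varepsilon}.
$$

The value is $+\infty$ if the inverse does not exist. Each $\Psi_{k,\varepsilon}$ depends only on the span of $U_{[k]}$, and $\Psi_\varepsilon\le\Psi_0$. These are variants of the squared-tangent potentials of Allen-Zhu & Li (2017).

**An Energy for the Constraints.** Since $b>2$, we can fix $r\in(0,\frac18]$ with $b(1-r)^2\ge2+3r$. Put

$$
X=R-I,\qquad D=B-B_Q,\qquad x=\|X\|,\qquad y=\|D\|/\sqrt\kappa,
$$

and let $\Omega=\{z:x^2+y^2\le r^2\}$. The set $\Omega$ places no restriction on $Q$. Our energy is

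$$
V=h+\frac{\|D\|^2}{2\kappa}+\frac r\kappa\langle X,D\rangle,\qquad h=\tfrac12\big(\|R\|^2-d\big)-\log\det R .
$$

The quadratic dual term is classical (Arrow et al., 1958). Cross terms are a standard way to obtain exponential decay in primal-dual dynamics (Qu & Li, 2019).

## 4 Theoretical results

We show that the frame potentials decrease, that the energy decreases, and that both facts survive finite noisy steps. The letter $C$ and the symbol $\lesssim$ stand for constants depending only on $b$. We assume $\kappa\ge Kd$, where $K=K(b)$ is large compared with these constants. In particular, $\sqrt\kappa\ge32\sqrt d+14b$.

**Lemma 1.** *Suppose $\Psi_0<\infty$. Then $\dot\Psi_\varepsilon\le-4\varepsilon\Psi_\varepsilon$ for all $\varepsilon\ge0$. Moreover, for any $\varepsilon_0\in(0,2]$,*

$$
\sum_i\|(I-\Pi_i)q_i\|^2\le2\Psi_0,\qquad \Delta^2\le8\Psi_0,\qquad \Delta^2\le d^3\varepsilon_0^2+4d^2\int_{\varepsilon_0}^2\varepsilon\,\Psi_\varepsilon\,\mathrm d\varepsilon . \tag{5}
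$$

*Proof.* Because $B+2bc$ is upper triangular, the term $U(B+2bc)$ does not move the span of $U_{[k]}$. We may therefore differentiate along $-2LU$. Choose a basis $\tilde U$ of this span with $\tilde U^\top E_k\tilde U=I$, and write $W=W_{k,\varepsilon}$. Then

$$
\dot\Psi_{k,\varepsilon}=-4\operatorname{tr}(\tilde U^\top WL\tilde U)+4\operatorname{tr}\big(\tilde U^\top E_kL\tilde U\;\tilde U^\top W\tilde U\big)\le-4(\lambda_k+\varepsilon)\Psi_{k,\varepsilon}+4\lambda_k\Psi_{k,\varepsilon}.
$$

This proves the first claim.

Let $g(\varepsilon)$ be the sum over $i$ of the squared mass of $q_i$ on eigenvalues $\lambda$ with $|\lambda-\lambda_i|>\varepsilon d$. We claim that $g(\varepsilon)\le2\Psi_\varepsilon$.

Since $Q_{[k]}^\top E_kQ_{[k]}\preceq I$, we have $\|W_{k,\varepsilon}Q_{[k]}\|^2\le\Psi_{k,\varepsilon}$. So the mass of $q_i$ above $\lambda_i+\varepsilon d$ is at most $\Psi_{i,\varepsilon}$.

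If $\lambda_j<\lambda_i-\varepsilon d$, some consecutive gap between the indices $j$ and $i$ exceeds $\varepsilon$. Hence $j\le k$, where $k=k(i)$ is the largest index below $i$ with $\lambda_{k+1}>\lambda_k+\varepsilon$. For such an index, $E_k$ has rank $k$ and $W_{k,\varepsilon}=I-E_k$. Therefore

$$
\sum_{i>k}\|E_kq_i\|^2\le k-\|E_kQ_{[k]}\|^2=\|W_{k,\varepsilon}Q_{[k]}\|^2\le\Psi_{k,\varepsilon}.
$$

Summing over these $k$ bounds the total lower mass by $\Psi_\varepsilon$, which proves the claim.

Taking $\varepsilon=0$ gives the first inequality in (5). The second follows because $|\lambda-\lambda_i|\le2$. The third follows from $\Delta^2=2d^2\int_0^2\varepsilon\, g(\varepsilon)\,\mathrm d\varepsilon$ and $g\le d$. ∎

The next lemma is where $b>2$ is used. It treats all $d$ components at once, so no induction over components is needed.

**Lemma 2.** *If $x\le\frac12$, then $\frac14(x^2+y^2)\le V\le2(x^2+y^2)$. On $\Omega$,*

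$$
\dot V\le-\frac r4V+\frac{C\Delta^2}{\kappa}. \tag{6}
$$

*On $\Omega$ we also have $\|U^\top U-I\|\le1$, $\|B\|^2\le\kappa$, and*

$$
|f|^2\lesssim\Delta^2+\kappa V\lesssim\kappa,\qquad \operatorname{res}\lesssim\Delta^2+V,\qquad\operatorname{err}\lesssim\Psi_0+V. \tag{7}
$$

*Proof.* We have $h=\frac12x^2+\sum_i(X_{ii}-\log(1+X_{ii}))$, which lies in $[\frac12x^2,\frac32x^2]$ when $x\le\frac12$. The cross term in $V$ has absolute value at most $xy/8$. This gives the first claim.

Now work in $\Omega$. From $c=X+\operatorname{diag}(X)+\operatorname{up}(X^\top X)$ we get $(1-r)x\le\|c\|\le3x$. By (4),

$$
\dot X=B_QR-RB_Q-R(D+2bc),\qquad \dot D=\kappa c-\dot B_Q . \tag{8}
$$

The matrix $D+2bc$ is upper triangular, so

$$
\dot h=\langle R,\dot R\rangle-\operatorname{tr}(R^{-1}\dot R)=\langle B_Q,RR^\top-R^\top R\rangle-\langle c,D+2bc\rangle .
$$

For symmetric $S$ we have $\langle B_Q,S\rangle=-2\langle A,S\rangle$. Also, $RR^\top-R^\top R=XX^\top-X^\top X$. We obtain the identity

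$$
\dot h+\frac{\langle D,\dot D\rangle}{\kappa}=2\langle A,X^\top X-XX^\top\rangle-2b\|c\|^2-\frac{\langle D,\dot B_Q\rangle}{\kappa}. \tag{9}
$$

Put $\nu=\|\dot B_Q\|/\sqrt\kappa$. Since $0\preceq A\preceq2I$ for every frame $Q$, the right side of (9) is at most

$$
4x^2-2b(1-r)^2x^2+y\nu\le-6rx^2+y\nu .
$$

For the cross term, use (8), $B_QR-RB_Q=B_QX-XB_Q$, and $\langle RD,D\rangle\ge\frac78\|D\|^2$:

$$
\frac{\langle\dot X,D\rangle+\langle X,\dot D\rangle}{\kappa}\le\frac{16\sqrt d+7b}{\sqrt\kappa}\,xy-\frac78y^2+3x^2+x\nu\le\frac{13}4x^2-\frac58y^2+x\nu .
$$

Adding $r$ times this to the previous bound gives

$$
\dot V\le-\frac{5r}8(x^2+y^2)+(x+y)\nu\le-\frac r2(x^2+y^2)+\frac{4\nu^2}r .
$$

It remains to bound $\nu$. Since $A-\Lambda=Q^\top(LQ-Q\Lambda)$, we have $\|B_Q+2\Lambda\|\le4\Delta$. Then (4) gives $\|\dot Q\|\le6\Delta$, so $\|\dot B_Q\|\le16\|\dot Q\|\le96\Delta$. This proves (6).

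The remaining claims follow from $\dot U=\dot QR+Q\dot X$, from (5) and (8), and from

$$
\|U-Q\|=x,\qquad \|U^\top U-I\|\le3x,\qquad \|B\|\le\sqrt\kappa\,y+8\sqrt d,\qquad \|B+2\Lambda\|\le\sqrt\kappa\,y+4\Delta .\qquad∎
$$

To handle finite steps we need Taylor bounds that do not depend on $n$. They are proved in Appendix A.1.

**Lemma 3.** *Let $z\in\Omega$, and let $\Theta\ge1$ satisfy $d+\Psi_0(z)\le2\Theta$. For $\Phi=V$ put $H_\Phi=C$. For $\Phi=\Psi_\varepsilon$ put $H_\Phi=C\big(d+\Psi_0(z)+\Theta\Psi_\varepsilon(z)\big)$. Then*

$$
\Phi(z)+\Phi'(z)[w]+H_\Phi|w|^2
$$

*is nonnegative for every $w$. If $|w|\le1/(32\sqrt\Theta)$, it is at least $\Phi(z+w)$, and $x(z+w)\le\frac12$. Moreover, $|V'(z)[w]|\lesssim|w|$ and $|\Psi_0'(z)[w]|\lesssim\Theta^{3/2}|w|$.*

We call $z_0$ a *$\Theta$-start* if

$$
\|U_0^\top U_0-I\|\le1/K,\qquad\|B_0\|\le5\sqrt d,\qquad d+\Psi_0(U_0)\le\Theta .
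$$

Almost every orthonormal $U_0$, with $B_0=0$, is a $\Theta$-start for some finite $\Theta$. We can now state the main result. It uses geometrically decaying step sizes, which are known to adapt to unknown curvature in other problems (Ge et al., 2019; Li et al., 2021).

**Theorem 1.** *For every $b>2$ there are constants $K,K'$, depending only on $b$, with the following property. Let $0\preceq L\preceq2I$ be symmetric, with arbitrary multiplicities. Let $\kappa\ge Kd$, assume (3) with $\sigma^2\ge\kappa$, and let $z_0$ be a $\Theta$-start. For $\delta\in(0,1)$ and an integer $p\ge8$, run (2) with*

$$
\eta_t=\sqrt{\frac{\delta}{K\sigma^2\Theta\,p}}\ \Big(1-\frac1p\Big)^t .
$$

*Then there is an event $G$ of probability at least $1-\delta$ such that the following hold for every $T\ge p\log p$.*

*(a) With no condition on the eigengaps,*

$$
\mathbb E\big[\mathbf 1_G\operatorname{res}(z_T)\big]\le K'\,\frac{d^3\sigma^2\Theta\log^2p}{\delta\,p}.
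$$

*(b) If $p/\log^2p\ge K'\sigma^2\Theta/(\delta\gamma^2)$, then also*

$$
\mathbb E\big[\mathbf 1_G\operatorname{err}(z_T)\big]\le K'\,\frac{d\,\sigma^2}{\gamma^2\,p}.
$$

*Proof Sketch.* The drift never increases $\Psi_0$, and it keeps $V$ small because $\Delta^2/\kappa\le4/K$. A maximal inequality shows that, with probability $1-\delta$, the noise does not undo either fact. On this event, each $\Psi_\varepsilon$ contracts at a rate of order $\varepsilon$. Integrating over $\varepsilon$ gives (a), and taking $\varepsilon=\gamma/2$ gives (b). Appendix A.2 contains the full proof.

Without noise, the same potentials give a linear rate (Appendix A.3).

**Theorem 2.** *Let $b,L,\kappa$ and $z_0$ be as in Theorem 1, and let $\xi_t=0$. For any constant step size $0<\eta\le\gamma/(K'\kappa\Theta)$, the iterates converge to a sorted eigensystem, and $\operatorname{err}(z_t)\le K'\Theta\,e^{-\gamma\eta t/K'}$.*

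## 5 Sample complexity

We now apply Theorem 1 to sampled transitions, compare it with a lower bound, and examine two of its hypotheses. The proofs are in Appendices A.4–A.6.

**Eigenvector and Eigenvalue Accuracy.** At each step, draw three independent batches of $m$ transitions. From the first, form the empirical version $\hat L$ of (1). From the other two, form empirical means $\hat I_1,\hat I_2$ of $\varphi(s)\varphi(s)^\top$. As in Wu et al. (2019), independence makes the penalty term unbiased. The update is

$$
\hat c=\operatorname{up}(U^\top\hat I_2U-I),\qquad U\leftarrow U-\eta_t\big(2\hat LU+\hat I_1U(B+2b\hat c)\big),\qquad B\leftarrow B+\kappa\eta_t\hat c. \tag{10}
$$

**Corollary 1.** *Fix $b>2$, $\delta\in(0,\frac12)$ and a budget of $N\ge81m$ transitions. Start from a uniformly random orthonormal $U_0$ and $B_0=0$. Run (10) for $T=\lfloor N/(3m)\rfloor$ steps with the step sizes of Theorem 1, where*

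$$
\kappa=Kd,\qquad\sigma^2=C\kappa d,\qquad\Theta=5nd^4/\delta^2,\qquad p=\lfloor T/\log T\rfloor .
$$

*There are a constant $K''=K''(b)$ and an event $G$ of probability at least $1-2\delta$ such that*

$$
\mathbb E[\mathbf 1_G\operatorname{res}(z_T)]\le K''\,\frac{d^9\,nm\log^3N}{\delta^3N}.
$$

*If $N/\log^3N\ge K''d^6nm/(\delta^3\gamma^2)$, then also*

$$
\mathbb E[\mathbf 1_G\operatorname{err}(z_T)]\le K''\,\frac{d^3\,m\log N}{\gamma^2N}.
$$

No parameter of this run depends on $L$.

**Optimality.** In the tabular case $m=n$. For fixed $d\ge2$, the last bound then has the best possible dependence on $n$, $\gamma$ and $N$, up to the logarithm.

**Proposition 1.** *Let $n\ge96$ be divisible by $4$, and let $2\le d\le n$, $0<\gamma\le\frac14$ and $N\ge n/\gamma^2$. For every estimator $\hat z$ based on $N$ transitions, there is a symmetric chain on $n$ states with gap $\gamma$ for which, with probability at least $\frac12$,*

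$$
\operatorname{err}(\hat z)\ge\frac{n}{24576\,\gamma^2N}\qquad\text{and}\qquad\operatorname{res}(\hat z)\ge\frac{n}{24576\,N}.
$$

**Role of the Hypotheses.** The conditions on $\kappa$ and $U_0$ hold automatically in a plain implementation for large tabular problems. Suppose one stores the values $\sqrt n\,U$ in a table and uses the same step size $\alpha$ for the table and the dual variables. Then $\eta=\alpha/n$, so $\kappa=n$. If the table starts with independent standard normal entries, then $\mathbb E\|U_0^\top U_0-I\|^2=d(d+1)/n$.

The threshold on $b$ cannot be lowered, and the parameterization cannot be arbitrary. Below, *unstable* means that the linearized flow has an eigenvalue with positive real part. The first claim can also be read from the Jacobian of Gomez et al. (2024).

**Proposition 2.** *Let $n=d=2$ and $\kappa>0$. There is a symmetric chain whose sorted eigensystem is unstable for every $b<2$. There are also a symmetric chain and an invertible linear parameterization of $U$, with weights shared between $u_1$ and $u_2$, for which a sorted eigensystem is unstable for every $b>2$.*

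## 6 Conclusion

We showed that the condition $b>2$, previously known to give local stability, suffices for ALLO to learn the Laplacian eigensystem from a random start and finitely many samples. The guarantee allows any multiplicities, needs no spectral information, and reaches the minimax rate up to a logarithm.

Several questions remain. The burn-in and the gap-free bound carry an extra factor $n$ relative to Proposition 1, and we have not optimized the powers of $d$ and $1/\delta$. Our analysis also does not cover slow dual steps, non-orthonormal features or neural networks. By Proposition 2, a guarantee for networks will need some condition on how their outputs share weights.

## A Additional theoretical derivations

### A.1 Proof of Lemma 3

**Cauchy estimates.** Suppose that, for each $w$ with $|w|=1$, the function $\zeta\mapsto\Phi(z+\zeta w)$ extends holomorphically to $|\zeta|<\varrho$. Suppose also that it is bounded there by $M$ and is nonnegative for real $\zeta$. Its $j$-th Taylor coefficient then has modulus at most $M\varrho^{-j}$. Hence $|\Phi'(z)[w]|\le M|w|/\varrho$ for all $w$, and

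$$
0\le\Phi(z+w)\le\Phi(z)+\Phi'(z)[w]+2M\varrho^{-2}|w|^2\qquad\text{for }|w|\le\varrho/2 .
$$

For $|w|>\varrho/2$ the quadratic term dominates the linear one, so the right side is still nonnegative.

It remains to find $\varrho$ and $M$. Write $w=(H,Y)$ with $|w|=1$. Transposes and inner products are extended to complex matrices without conjugation. Norms remain the usual complex norms.

**A triangular square root.** Let $S$ be complex symmetric with $\|S\|\le\frac3{16}$. The map $Z\mapsto\mathcal T(S-Z^\top Z)$ sends the ball $\|Z\|\le\frac14$ into itself and is $\frac12$-Lipschitz there. Its fixed point is upper triangular and satisfies

$$
(I+Z)^\top(I+Z)=I+S,\qquad\|Z\|\le\tfrac43\|S\|. \tag{11}
$$

It is a uniform limit of polynomials in $S$, and hence is holomorphic in $S$.

**The energy $V$.** Take $\varrho=\frac1{16}$ and $\tilde H=HR^{-1}$, so that $\|\zeta\tilde H\|\le\frac1{14}$. The matrix $S=(Q+\zeta\tilde H)^\top(Q+\zeta\tilde H)-I$ has norm below $\frac3{16}$. With $Z$ from (11), the QR factors of $U+\zeta H$ extend holomorphically as

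$$
R(\zeta)=(I+Z)R,\qquad Q(\zeta)=(Q+\zeta\tilde H)(I+Z)^{-1}.
$$

We have $\|X(\zeta)\|\le\frac18+\frac14\cdot\frac98<\frac12$ and $\|Q(\zeta)\|_{\rm op}\le2$. Thus $\|B_{Q(\zeta)}\|\le32\sqrt d\le\sqrt\kappa$ and $\|D(\zeta)\|\le3\sqrt\kappa$. Writing $h=\frac12\langle X,X\rangle+\sum_i(X_{ii}-\log(1+X_{ii}))$, we see that $|V(\zeta)|$ is bounded by an absolute constant.

**The potentials $\Psi_{k,\varepsilon}$.** Put $S=U_{[k]}^\top E_kU_{[k]}$. Since $\Psi_{k,0}=\operatorname{tr}[(Q_{[k]}^\top E_kQ_{[k]})^{-1}-I]$ and $\|R^{-1}\|_{\rm op}\le\frac87$, we have $\|S^{-1}\|_{\rm op}\le2(1+\Psi_{k,0})$.

Take $\varrho^{-2}=32(1+\Psi_{k,0})\le64\Theta$, and set $\tilde U(\zeta)=(U_{[k]}+\zeta H_{[k]})S^{-1/2}$. For $|\zeta|<\varrho$ we have $\|\tilde U(\zeta)-\tilde U(0)\|\le\frac14$. So $\tilde U(\zeta)^\top E_k\tilde U(\zeta)$ is within $\frac9{16}$ of $I$ in operator norm. Therefore

$$
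|\Psi_{k,\varepsilon}(z+\zeta w)|\le\tfrac{16}7\big(\Psi_{k,\varepsilon}^{1/2}+\tfrac14\big)^2\le4(1+\Psi_{k,\varepsilon})=:M .
$$

Sum the Cauchy estimates over $k$, using

$$
\sum_k(1+\Psi_{k,0})(1+\Psi_{k,\varepsilon})\le d+\Psi_0+2\Theta\Psi_\varepsilon,\qquad\sum_k(1+\Psi_{k,0})^{3/2}\le(2\Theta)^{3/2}.
$$

In every case $\varrho/2\ge1/(32\sqrt\Theta)$, which completes the proof. ∎

### A.2 Proof of Theorem 1

Write $w_t=z_{t+1}-z_t$. Let $G_t$ be the event that

- $z_j\in\Omega$ and $d+\Psi_0(z_j)\le2\Theta$ for all $j\le t$, and
- $|w_j|\le1/(32\sqrt\Theta)$ for all $j<t$.

Put $G=\bigcap_tG_t$. By (11), a $\Theta$-start has $x\le4/(3K)$. It also has $y^2\le169/K$. So $V(z_0)\le r^2/8$ for large $K$, and $G_0$ holds.

On $G_t$, Lemma 2 shows that (3) applies. By (7), the conditional mean of $|w_t|^2$ is then at most $C\sigma^2\eta_t^2$.

**Step 1: $G$ has probability at least $1-\delta$.** Define

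$$
J=\sum_{t\ge0}\mathbf 1_{G_t}|w_t|^2,\qquad \mathcal M_t^\Phi=\sum_{j<t}\mathbf 1_{G_j}\,\eta_j\,\Phi'(z_j)[\xi_j]\quad\text{for }\Phi\in\{V,\Psi_0\}.
$$

Each $\mathcal M^\Phi$ is a martingale, and $\sum_t\eta_t^2\le p\eta_0^2=\delta/(K\sigma^2\Theta)$. Lemma 3 and Doob's $L^2$ inequality give

$$
\mathbb E[\Theta J]+\mathbb E\sup_t|\mathcal M^V_t|^2+\mathbb E\sup_t|\mathcal M^{\Psi_0}_t/\Theta|^2\lesssim\delta/K .
$$

By Markov's inequality, outside an event of probability $C\delta/\sqrt K\le\delta$,

$$
\Theta J\le K^{-1/4},\qquad\sup_t|\mathcal M^V_t|\le K^{-1/4},\qquad\sup_t|\mathcal M^{\Psi_0}_t|\le\Theta K^{-1/4}. \tag{12}
$$

We show that (12) and $G_t$ imply $G_{t+1}$. First, $|w_t|^2\le J\le1/(32^2\Theta)$, so Lemma 3 applies to $w_0,\dots,w_t$. Since $\dot\Psi_0\le0$,

$$
d+\Psi_0(z_{t+1})\le\Theta+\mathcal M^{\Psi_0}_{t+1}+C\Theta^2J\le2\Theta .
$$

Next, $\Delta^2/\kappa\le4/K$, so (6) gives $\dot V\le-\frac r4(V-r^2/8)$ on $\Omega$. Hence, for $j\le t$,

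$$
V(z_{j+1})\le\max\{V(z_j),r^2/8\}+\mathcal M^V_{j+1}-\mathcal M^V_j+C|w_j|^2 .
$$

Summing from the last $j\le t$ with $V(z_j)\le r^2/8$ gives

$$
V(z_{t+1})\le r^2/8+CK^{-1/4}\le r^2/4 .
$$

Lemma 3 gives $x(z_{t+1})\le\frac12$, so Lemma 2 yields $z_{t+1}\in\Omega$. By induction, (12) implies $G$.

**Step 2: recursions.** Write $\overline\Phi(t)=\mathbb E[\mathbf 1_{G_t}\Phi(z_t)]$. On $G_t$, Lemma 3 gives

$$
\mathbf 1_{G_{t+1}}\Phi(z_{t+1})\le\Phi(z_t)+\Phi'(z_t)[w_t]+H_\Phi|w_t|^2 .
$$

This holds even when $G_{t+1}$ fails, because the right side is nonnegative. We may thus take conditional expectations without biasing the noise. Put

$$
\tau=p\eta_0,\qquad\varepsilon_0=\frac{4\log p}\tau,\qquad\text{so that}\qquad\varepsilon_0^2=\frac{16K\sigma^2\Theta\log^2p}{\delta p}.
$$

Note that $\sigma^2\Theta\eta_t\le\delta/(K\tau)\le\varepsilon_0/K$. For $\varepsilon\ge\varepsilon_0$, the term $C\sigma^2\Theta\eta_t^2\Psi_\varepsilon$ is therefore absorbed by the drift. Lemmas 1 and 2 give, for $\varepsilon_0\le\varepsilon\le2$,

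$$
\overline{\Psi_\varepsilon}(t+1)\le(1-2\varepsilon\eta_t)\,\overline{\Psi_\varepsilon}(t)+C\sigma^2\eta_t^2\big(d+\overline{\Psi_0}(t)\big), \tag{13}
$$

$$
\overline V(t+1)\le(1-r\eta_t/4)\,\overline V(t)+C\eta_t\overline{\Delta^2}(t)+C\sigma^2\eta_t^2 . \tag{14}
$$

We solve these with one observation. Let $0<\mu\eta_0\le1$ and $F_1,F_2\ge0$. Suppose a nonnegative sequence satisfies $a_{t+1}\le(1-\mu\eta_t)a_t+\mu\eta_tF_1+F_2\eta_t^2$ for $t\ge t_0$. Then

$$
a_t\le a_{t_0}e^{-\mu p(\eta_{t_0}-\eta_t)}+F_1+F_2\Big(\frac{\eta_t}\mu+\frac1{\mu^2p}\Big). \tag{15}
$$

Indeed, the sum of the last two terms solves the recursion with equality, and $\sum_{j=t_0}^{t-1}\eta_j=p(\eta_{t_0}-\eta_t)$.

For $t\ge p$ and $T\ge p\log p$, the schedule satisfies

$$
\eta_0\le\tfrac12,\qquad p(\eta_0-\eta_t)\ge\tau/2,\qquad p(\eta_p-\eta_T)\ge\tau/8,\qquad\eta_T\le1/p .
$$

**Step 3: part (a).** It suffices to prove $\overline{\operatorname{res}}(T)\lesssim d^3\varepsilon_0^2$. If $\varepsilon_0>2$, this holds because $\operatorname{res}\lesssim d$ on $\Omega$.

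Otherwise, apply (15) to (13) with $\mu=\varepsilon$ and $t_0=0$, using $d+\overline{\Psi_0}\le2\Theta$. The initial term is at most $\Theta e^{-\varepsilon\tau/2}\le\Theta p^{-2}$. So, for $t\ge p$ and $\varepsilon\in[\varepsilon_0,2]$,

$$
\overline{\Psi_\varepsilon}(t)\lesssim\sigma^2\Theta\Big(\frac{\eta_t}\varepsilon+\frac1{\varepsilon^2p}\Big).
$$

Insert this in (5). Since $\log(2/\varepsilon_0)\le\log p$ and $\sigma^2\Theta\log p/p\le\varepsilon_0^2$,

$$
\overline{\Delta^2}(t)\lesssim d^3\varepsilon_0^2+d^2\sigma^2\Theta\,\eta_t\qquad(t\ge p).
$$

Now apply (15) to (14) with $\mu=r/4$ and $t_0=p$, using $\overline V(p)\le1$:

$$
\overline V(T)\lesssim e^{-r\tau/32}+d^3\varepsilon_0^2+d^2\sigma^2\Theta/p\lesssim d^3\varepsilon_0^2 .
$$

Here we used $e^{-r\tau/32}\lesssim\tau^{-2}\le\varepsilon_0^2$. Part (a) follows from $\operatorname{res}\lesssim\Delta^2+V$ and $G\subseteq G_T$.

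**Step 4: part (b).** For large $K'$, the hypothesis gives $\varepsilon_0\le r\gamma/16$ and $p\ge\Theta$. By the definition of $\gamma$, we have $\Psi_{\gamma/2}=\Psi_0$. Take $\varepsilon=\gamma/2$ in (13), and absorb the remaining $\overline{\Psi_0}$ term using $\sigma^2\eta_t\le\varepsilon_0/K$:

$$
\overline{\Psi_0}(t+1)\le(1-\gamma\eta_t/2)\,\overline{\Psi_0}(t)+Cd\sigma^2\eta_t^2 .
$$

By (15), (5) and $\Theta p^{-2}\le1/p$, for $t\ge p$,

$$
\overline{\Delta^2}(t)\le8\,\overline{\Psi_0}(t)\lesssim d\sigma^2\Big(\frac{\eta_t}\gamma+\frac1{\gamma^2p}\Big).
$$

Applying (15) to (14) as before gives $\overline V(T)\lesssim e^{-r\tau/32}+d\sigma^2/(\gamma^2p)$. Finally, $e^{-r\tau/32}=p^{-r/(8\varepsilon_0)}\le1/p$, since $\gamma\le2$. Part (b) follows from $\operatorname{err}\lesssim\Psi_0+V$. ∎

### A.3 Proof of Theorem 2

Put $M_t=\max\{\Psi_0(z_t),V(z_t)\}$. We prove by induction that

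$$
z_t\in\Omega,\qquad V(z_t)\le r^2/8,\qquad M_t\le(1-r\gamma\eta/16)^tM_0 .
$$

The case $t=0$ was checked in Appendix A.2. The hypothesis at time $t$ gives $d+\Psi_0(z_t)\le d+M_0\le2\Theta$. For large $K'$, (7) gives $\eta|f(z_t)|\le1/(32\sqrt\Theta)$. So Lemma 3 applies.

By (5) and (7), $\Delta^2\lesssim\min\{d,M_t\}$ and $|f|^2\lesssim\kappa\min\{1,M_t\}$. Using $\Psi_0=\Psi_{\gamma/2}$ and $d\le\Theta$, we get

$$
\Psi_0(z_{t+1})\le(1-2\gamma\eta)\Psi_0(z_t)+C\eta^2\kappa\Theta M_t\le(1-\gamma\eta)M_t,
$$

$$
V(z_{t+1})\le(1-r\eta/4)V(z_t)+C\eta\big(K^{-1}+\eta\kappa\big)\min\{1,M_t\}.
$$

For large $K$ and $K'$, the last expression is at most $r^2/8$ and at most $(1-r\eta/8)M_t$. Since $x(z_{t+1})\le\frac12$ and $\gamma\le2$, the induction closes.

Thus $\operatorname{err}(z_t)\lesssim M_t\le\Theta e^{-r\gamma\eta t/16}$. The step lengths $\eta|f(z_t)|\lesssim\eta\sqrt{\kappa M_t}$ are summable, so $z_t$ converges. Its limit has zero error. ∎

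### A.4 Proof of Corollary 1

**Noise.** The update (10) is unbiased because the batches are independent. In the region where (3) is required, $\|U\|_{\rm op}^2\le2$ and $\|U\|^2\le2d$.

One summand $S$ of $\hat L$ satisfies $S^2\preceq2mS$. One summand of $\hat I_j$ satisfies $S^2\preceq mS$. Averaging $m$ independent summands gives, for any fixed matrix $Y$,

$$
\mathbb E\|(\hat L-L)Y\|^2\le4\|Y\|^2,\qquad\mathbb E\|(\hat I_j-I)Y\|^2\le\|Y\|^2 .
$$

Hence $\mathbb E\|\hat LU\|^2\le16d$ and $\mathbb E\|\hat c\|^2\le1+4d$. Conditioning on $\hat c$ gives

$$
\mathbb E\|\hat I_1U(B+2b\hat c)\|^2\le4\,\mathbb E\|B+2b\hat c\|^2\lesssim\kappa .
$$

The dual component contributes $\kappa\,\mathbb E\|\hat c\|^2\le5\kappa d$. So (3) holds with $\sigma^2=C\kappa d$.

**Initialization.** Since $\Psi_0$ depends only on spans, we may replace $U_0$ by a standard Gaussian matrix $\Gamma$. Fix $k$, and let $S$ be the $k\times k$ matrix of coordinates of $\Gamma_{[k]}$ along $k$ orthonormal vectors in the range of $E_k$. Then $\Gamma_{[k]}^\top E_k\Gamma_{[k]}\succeq S^\top S$, and $S$ is independent of $(I-E_k)\Gamma_{[k]}$. Therefore

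$$
\mathbb E[\Psi_{k,0}\mid S]\le n\|S^{-1}\|^2=n\sum_{j=1}^kg_{kj}^{-2}.
$$

Here $g_{kj}$ is the distance from column $j$ of $S$ to the span of the other columns. It is distributed as $|\mathcal N(0,1)|$, so $\mathbb P(g_{kj}\le u)\le u$. Integrating gives $\mathbb E\min\{1,\theta/g_{kj}^2\}\le2\sqrt\theta$ for $\theta>0$.

The function $\min\{1,\cdot\}$ is concave and subadditive on $[0,\infty)$, so

$$
\mathbb P(\Psi_0>a)\le\sum_{j\le k\le d}\mathbb E\min\Big\{1,\frac n{a\,g_{kj}^2}\Big\}\le2d^2\sqrt{n/a}.
$$

Take $a=4nd^4/\delta^2$. With probability at least $1-\delta$, the initial point is a $\Theta$-start for $\Theta=5nd^4/\delta^2$.

Finally, $T\ge27$ gives $p\ge8$. We also have $p\log p\le T$ and $1/p\lesssim m\log N/N$. Apply Theorem 1 conditionally on $U_0$. ∎

### A.5 Proof of Proposition 1

We use the standard packing method (see Tsybakov, 2009, Chapter 2), through two facts.

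- *Varshamov–Gilbert.* The cube $\{\pm1\}^q$ contains at least $e^{q/8}$ points with pairwise Hamming distance at least $q/4$.
- *Fano.* If $M$ distributions have pairwise Kullback–Leibler divergence at most $\iota$, any test between them errs with probability at least $1-(\iota+\log2)/\log M$ under one of them.

Split the states into $q=n/4$ groups of four, and set $\theta^2=n/(2048\gamma^2N)\le1/2048$. For $\omega$ in the packing, define $v_\omega$ on group $j$ as

$$
n^{-1/2}\Big(\sqrt{1-\theta^2}\,(1,1,-1,-1)+\theta\omega_j(1,-1,1,-1)\Big).
$$

This is a unit vector orthogonal to $\mathbf 1$, with entries at most $\sqrt{2/n}$ in absolute value. Distinct vectors satisfy $\theta^2\le\|v_\omega-v_{\omega'}\|^2\le4\theta^2$. They are therefore $\theta$-separated even up to sign.

The matrix $P_\omega=\mathbf 1\mathbf 1^\top/n+\gamma v_\omega v_\omega^\top$ is symmetric and stochastic, with entries at least $1/(2n)$. Its Laplacian has eigenvalues $0,1-\gamma,1,\dots,1$. So its gap is $\gamma$ and its second eigenvector is $v_\omega$.

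One transition has law $P_\omega/n$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence between the laws of $N$ transitions is at most

$$
2N\gamma^2\|v_\omega v_\omega^\top-v_{\omega'}v_{\omega'}^\top\|^2\le4N\gamma^2\|v_\omega-v_{\omega'}\|^2\le16N\gamma^2\theta^2=q/32 .
$$

Since $q\ge24$, Fano's inequality gives an $\omega$ for which $\min_\pm\|\hat u_2\pm v_\omega\|^2\ge\theta^2/4$ with probability at least $\frac12$.

Put $u_\perp=(I-\Pi_2)\hat u_2$. From $\big||\langle\hat u_2,v_\omega\rangle|-1\big|\le\big|\|\hat u_2\|^2-1\big|+\|u_\perp\|$ we obtain

$$
\min_\pm\|\hat u_2\pm v_\omega\|^2\le2\big(\|\hat u_2\|^2-1\big)^2+3\|u_\perp\|^2\le3\min\big\{\operatorname{err}(\hat z),\ \operatorname{res}(\hat z)/\gamma^2\big\}.
$$

The last step uses $\|(L-\lambda_2I)\hat u_2\|\ge\gamma\|u_\perp\|$. Both bounds follow. ∎

### A.6 Proof of Proposition 2

Take the two-state chain that switches state with probability $\lambda/2$. Its Laplacian has eigenvalues $0$ and $\lambda$, with unit eigenvectors $e_1,e_2$. Linearize at $U=[e_1,e_2]$, $B=-2\Lambda$. The coordinates $a_1=\langle u_1,e_2\rangle$, $a_2=\langle u_2,e_1\rangle$ and $\beta=\beta_{21}$ decouple from the others:

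$$
\begin{pmatrix}\dot a_1\\ \dot a_2\end{pmatrix}=-H\begin{pmatrix}2\lambda a_1\\ -2\lambda a_2+2b(a_1+a_2)+\beta\end{pmatrix},\qquad\dot\beta=\kappa(a_1+a_2),\qquad H=I .
$$

The plane $a_1=0$ is invariant, and the trace on it is $2(\lambda-b)$. For $\lambda=2$ this is positive whenever $b<2$.

Now parameterize $(a_1,a_2)^\top=H^{1/2}\vartheta$ by weights $\vartheta\in\mathbb R^2$, where $H=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}\succ0$. Leave the other coordinates unchanged. Descent in $\vartheta$ gives the same system with this matrix $H$. Its trace is $2b-8\lambda$, which for $\lambda=\frac12$ is positive whenever $b>2$.

In both cases, a positive trace forces an eigenvalue with positive real part. ∎
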